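# An infinite cascade of selection thresholds for inertial dynamical systems with time scaling and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which minimizer of a convex function $\Phi$ on a separable Hilbert space is selected by the system $\ddot x+\frac{\alpha}{t}\dot x+t^r(\nabla\Phi(x)+ct^{-q}x)=0$, where $\alpha>1$, $r>-2$ and $c,q>0$. We treat smooth functions with nested valleys. This means that, in a ball containing the origin, $\Phi$ is minimized nondegenerately on a hyperplane, the square root $\Phi_1$ of the curvature across it is minimized nondegenerately on a hyperplane of that hyperplane, and so on. We show that $\Phi_1,\Phi_2,\dots$ act as hidden regularization terms with weights $t^{-q_j}$, where $q_j=(1-2^{-j})(2\alpha+r)$. Suppose that $q_k<q<q_{k+1}$ and $q\le r+2$, and that there are $k+1$ nested valleys, cut off by a spherical penalty. Then every trajectory converges strongly, and outside a meagre set of initial data the limit is the point of least norm of the $(k+1)$-th valley. We construct a single $C^\infty$ convex function on $\ell^2$, with Lipschitz gradient, to which this applies for every $k$. For $r=0$ and $q=2$, its generic limit jumps at each of the values $\alpha=2,\frac43,\frac87,\frac{16}{15},\dots$

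**Keywords** Convex optimization · Inertial gradient system · Time scaling · Tikhonov regularization · Lexicographic minimization · Averaging

## 1 Introduction

Convex minimization problems often have many solutions. One then wants to know both how fast a method decreases the objective and which solution it returns. For Nesterov's accelerated method, these questions are commonly studied through the equation of Su, Boyd and Candès [17],

$$\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)=0. \tag{1.1}$$

For $\alpha\ge3$ the values converge at the rate $O(1/t^2)$. Weak convergence of the trajectories was proved in [2] for $\alpha>3$, and the case $\alpha=3$ was settled in finite dimension in [10]. Attouch, Chbani and Riahi added a Tikhonov term to (1.1), in order to reach the minimizer $p$ of least norm [3]. They also introduced a time scaling, in order to improve the rate [4].

Xu and Wen [19] asked whether the two devices can be combined, and studied

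$$\begin{cases}\ddot x(t)+\dfrac{\alpha}{t}\dot x(t)+\beta(t)\big(\nabla\Phi(x(t))+\varepsilon(t)x(t)\big)=0,\\ x(t_0)=u_0,\quad \dot x(t_0)=v_0.\end{cases} \tag{1.2}$$

They obtained the rate $o(1/(t^2\beta(t)))$ when $\int^\infty t\beta\varepsilon\,dt<\infty$ and $\beta$ grows slowly enough. They obtained $\liminf\|x(t)-p\|=0$ when $\beta$ is nonincreasing and $\int^\infty\beta\varepsilon\,t^{-1}dt=\infty$.

Throughout this paper we assume that

$$H_1\ \begin{cases}\Phi:\mathcal H\to\mathbb R\text{ is convex, with Lipschitz continuous gradient};\\ \beta(t)=t^r,\quad\varepsilon(t)=ct^{-q};\\ t_0>0,\quad\alpha>1,\quad r>-2,\quad c>0,\quad q>0.\end{cases}$$

For $r=0$, $q=2$ and $\alpha>3$, Attouch and László [5] proved that $\liminf\|x(t)-p\|=0$. Li, He and Xiao [12] recently proved convergence of the whole trajectory. After a change of time, their theorem gives $x(t)\to p$ whenever $r<\alpha-3$ and $q\le r+2$. The range $r>\alpha-3$ corresponds to a damping parameter below $3$. There, Morteza [13,14] has shown that trajectories of (1.1) need not converge.

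Our question is what (1.2) selects when the time scaling is fast, or the damping weak. The answer can be guessed from the function

$$y_1^2+y_1^2y_2^2+y_1^2y_2^2y_3^2+\cdots, \tag{1.3}$$

which is minimal on the hyperplane $y_1=0$. Heuristically, an oscillator with damping $\alpha/t$ and stiffness $K(t)$ has squared amplitude $t^{-\alpha}K^{-1/2}$. The coordinate $y_{j+1}$ feels the stiffness $K_j\approx\beta y_1^2\cdots y_j^2$. Hence $K_{j+1}\approx t^{-\alpha}\sqrt{K_j}$, which gives $K_j\approx\beta(t)t^{-q_j}$ with

$$q_j=(1-2^{-j})(2\alpha+r),\qquad j=0,1,2,\dots \tag{1.4}$$

So the oscillation in each direction should confine the next direction, until the Tikhonov term becomes the stronger force. We prove this for all convex functions with the nested structure of (1.3), which we call a *tower* (Definition 2.1). Our contributions are the following.

- We introduce a class of perturbations of (1.2) that reproduces itself under averaging across a valley of a tower (Theorem 3.1). The force errors keep the same order at every step, so the reduction can be repeated.
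- For towers of sufficient height, and for generic trajectories that eventually stay inside the tower, we show that (1.2) solves a lexicographic convex problem, with exact rates (Theorem 4.1). When $q>r+2$, the depth of this problem is exactly the largest $k$ with $q_k\le r+2$ (Theorem 4.3).
- When $q\le r+2$ and $q$ is none of the $q_j$, we identify the limit. If the tower has a spherical wall, this holds for all initial data outside a countable union of Lipschitz surfaces of codimension two (Theorem 4.2).
- We exhibit one smooth convex function on $\ell^2$ for which the generic limit changes infinitely often, both as $\alpha\downarrow1$ and as $r\to\infty$ (Theorem 5.1).

The first step of the cascade is a classical effect. Oscillations across a stiff constraint create a potential proportional to their frequency, as shown by Rubin and Ungar [16], Takens [18] and Bornemann [7]. The same effect drives the examples in [13,14], and the smooth example in [13] has the threshold $\alpha=2$. Drifts toward flat minimizers are also known for other methods [1,9].

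We use averaging to all orders in the spirit of Kruskal [11]. Successive averaging over separated frequencies is familiar from the motion of charged particles [15]. Our energy functions are of the type used in [6]. Lexicographic minimization by vanishing terms that are added explicitly was studied by Cabot [8]. To our knowledge, it is new that (1.2) generates such a hierarchy by itself, to any depth, with the thresholds (1.4).

Section 2 contains the definitions and the energy estimates. Section 3 proves the reduction theorem, and Section 4 the convergence theorems. Section 5 constructs the example.

## 2 Notation and preliminaries

The space $\mathcal H$ is a separable real Hilbert space, and $B(o,R)$ denotes an open ball. The letters $C$ and $\kappa$ denote positive constants, which may change from line to line. System (1.2) has a unique global solution [19, Theorem 3.1]. By Gronwall's lemma, the map between the states at two given times is a bi-Lipschitz homeomorphism of $\mathcal H\times\mathcal H$.

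**Definition 2.1** Let $o\in\mathcal H$, let $\|o\|<R<R_1$, and let $e_1,\dots,e_m$ be orthonormal, with $m\ge1$. Put

$$F_j=\{x:\langle x-o,e_i\rangle=0\text{ for }i\le j\},\qquad M_j=F_j\cap B(o,R_1).$$

These data form a *tower of height $m$* for $\Phi$ if the following hold.

- (a) On $M_0$ we have $\Phi(x)=\Phi_0(x)+\psi(\|x-o\|)$. Here $\Phi_0$ is convex and $C^\infty$, with bounded derivatives of every order, and $\psi$ is convex, $C^1$ and zero on $[0,R]$.
- (b) For $1\le j\le m$, every point of $M_j$ minimizes $\Phi_{j-1}$ over $M_{j-1}$, and the function
$$\Phi_j:=\big(D^2\Phi_{j-1}[e_j,e_j]\big)^{1/2}$$
is bounded away from zero on $M_j$.

The choice $\psi=0$ is allowed. The tower *has a wall* if $\psi>0$ on $(R,R_1)$. A trajectory is *interior* if $\limsup_{t\to\infty}\|x(t)-o\|<R$.

Let $\pi_j$ be the orthogonal projection onto $F_j$, and let $p_j=\pi_j(0)$. Then $\|p_j-o\|\le\|o\|<R$, and $p_j$ is the point of least norm of $M_j$.

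**Definition 2.2** A subset of $\mathcal H\times\mathcal H$ is *thin* if it is covered by countably many sets $\Psi(\mathcal O\cap L)$. Here $\mathcal O$ is an open subset of a Hilbert space, $L$ is a closed subspace of codimension two, and $\Psi$ is a bi-Lipschitz map of $\mathcal O$ onto an open subset of $\mathcal H\times\mathcal H$.

Thin sets are meagre. If $\dim\mathcal H=n$, they have Hausdorff dimension at most $2n-2$, and hence Lebesgue measure zero.

In the lemmas and proofs of Sections 2–4 we translate $o$ to the origin, so that the $F_j$ are linear subspaces. When $j<m$ is fixed, we write a point of $F_j$ as $\xi=ye_{j+1}+z$, with $z\in F_{j+1}$.

**Lemma 2.1** *Each $\Phi_j$ is convex and has bounded derivatives of every order. For $j<m$,*

$$\Phi_j(\xi)-\min\Phi_j=\tfrac12\Phi_{j+1}(z)^2y^2+\varphi(z)y^3+\tilde\varphi(y,z)y^4\ \ge\ \kappa y^2, \tag{2.1}$$

*where $\varphi$ and $\tilde\varphi$ have bounded derivatives of every order.*

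**Proof** Suppose that the first assertion holds for $\Phi_j$. The expansion is Taylor's formula. It gives the lower bound for small $|y|$, and convexity in $y$ extends that bound to $M_j$. The derivatives of $\Phi_{j+1}$ are bounded by (b).

The function $y^2\Phi_{j+1}(z)^2$ is the limit of $2\tau^{-2}(\Phi_j(\tau ye_{j+1}+z)-\min\Phi_j)$ as $\tau\to0$. It is therefore convex on $\mathbb R\times M_{j+1}$. Consequently

$$\inf_y\big(y^2\Phi_{j+1}^2-2y\big)=-\Phi_{j+1}^{-2}$$

is convex. Thus $\Phi_{j+1}^{-2}$ is positive and concave, and its power $-1/2$ is convex. ∎

By (2.1), the minimizers of $\Phi$ in $B(o,R)$ are exactly the points of $F_1$ in that ball. Since $\arg\min\Phi$ is convex, $p_1$ is its element $p$ of least norm.

We now change time. Put $s=(\alpha-1)\ln t$ and $X(s)=x(t)-o$, and let a prime denote $d/ds$. Define

$$b_j=\frac{r+2-q_j}{2(\alpha-1)},\qquad h=\frac{r+2-q}{2(\alpha-1)},\qquad \nu_j=e^{b_js},\qquad \mu=\mu_0e^{2hs},$$

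where $A_0=(\alpha-1)^{-2}$ and $\mu_0=cA_0$. Then $b_0>\max(h,0)$ and $b_{j+1}=(b_j-1)/2$. System (1.2) becomes

$$X''+X'+\nu_0^2A_0\nabla\Phi(X)+\mu(X+o)=0. \tag{2.2}$$

When $j$ is fixed, we abbreviate

$$b=b_j,\quad\nu=\nu_j,\quad b_+=b_{j+1},\quad\nu_+=\nu_{j+1},\quad\rho=\tfrac{1+b}2=1+b_+,\quad a=p_j-o.$$

For $j<m$ we write $a=a_ye_{j+1}+a_z$, so that $a_z=p_{j+1}-o$.

The energy estimates will be applied to approximate solutions of the following kind. The quantities $\lambda$ and $\Pi$ stand for the force and the energy of the wall.

**Definition 2.3** Let $b\ge\max(h,0)$. A *curve of level $j$* consists of $C^1$ functions $\xi\in M_j$, $P\in F_j$, $A>0$, $\Pi\ge0$ and a continuous function $\lambda\ge0$, all defined for large $s$. We require that $P/\nu$, $A$ and $1/A$ be bounded and that, with $\ell=\lambda/\nu^2$,

$$\begin{aligned}
\xi'&=P+O\big((1+\ell)e^{-2s}/\nu\big),\\
P'&=-P-\nu^2A\nabla\Phi_j(\xi)-\mu(\xi-a)-\lambda\xi+O\big((1+\ell)e^{-2s}\big),\\
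A'&=O\big((1+\ell)e^{-s}\big),\qquad \Pi'=\lambda\langle\xi,P\rangle+o(\lambda),\qquad\Pi=o(\lambda).
\end{aligned} \tag{2.3}$$

We also require that $\|\xi\|\ge R-o(1)$ whenever $\lambda>0$. The curve is *free* if $\lambda=0$ for large $s$.

For such a curve, define

$$U=\nu^2A\big(\Phi_j(\xi)-\inf\Phi_j\big),\qquad H=\tfrac12\|P\|^2+U+\Pi+\tfrac\mu2\|\xi-a\|^2.$$

Differentiation gives

$$H'=-\|P\|^2+2bU+h\mu\|\xi-a\|^2+o(\lambda)+e^{-s}O\big(\|P\|+\nu\|\nabla\Phi_j(\xi)\|+U+\mu\big). \tag{2.4}$$

The sum in the last bracket is $O(\nu^2)$. This is why the errors carrying a factor $\ell$ could be included in $o(\lambda)$.

**Lemma 2.2** *Consider a curve of level $j$ with $\ell$ integrable. Then $A$ has a limit $A_\infty>0$. Put $\varepsilon_\infty=\lim\mu/\nu^2$ and*

$$f=A_\infty(\Phi_j-\inf\Phi_j)+\tfrac{\varepsilon_\infty}{2}\|\cdot-a\|^2.$$

*Then $f(\xi)\to\inf_{M_j}f$. In particular, $\Phi_j(\xi)\to\inf\Phi_j$ if $h<b$.*

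**Proof** The derivative $A'$ is integrable, so $A$ converges. Put $u=P/\nu$ and $E=H/\nu^2\ge0$. By (2.4),

$$E'\le-(1+b)\|u\|^2+C(\ell+e^{-s}).$$

Hence $E$ converges and $\|u\|^2$ is integrable.

Fix $\eta\in M_j$. The function $Q=\nu^{-2}\langle\xi-\eta,P\rangle$ is bounded. By (2.3) and convexity,

$$Q'\le f(\eta)-f(\xi)+C(\|u\|+\ell)+o(1).$$

Take means over $[s_1,s]$ and let $s\to\infty$. The means of $Q'$, $\|u\|$, $\|u\|^2$ and $\ell$ tend to zero. Since $E=\frac12\|u\|^2+f(\xi)+\Pi/\nu^2+o(1)$ and $\Pi/\nu^2=o(\ell)$, we obtain $\lim E\le f(\eta)$. Therefore $\limsup f(\xi)\le f(\eta)$ for every $\eta$. ∎

**Lemma 2.3** *Consider a curve of level $j<m$ with $h<b$ and $y\to0$.*

- *(i) Let $b_+\ge0$. Suppose either that the curve is free and $h\le b_+$, or that $h<b_+$ and $m\ge j+2$. Then $\|P\|^2+U=O(\nu_+^2)$, and $\lambda/\nu_+^2$ is integrable.*
- *(ii) If $h\ge0$ and $h>b_+$, then $\xi\to a_z$.*
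- *(iii) If the curve is free, $h<0$ and $b_+<0$, then $\xi$ converges.*

*The following holds without the assumptions of the first sentence.*

- *(iv) If $h\ge0$ and Definition 2.3 holds with the term $\nu^2A\nabla\Phi_j$ deleted, then $\xi\to a$.*

**Proof** Write $P=P_ye_{j+1}+P_z$. By (2.1), $U$ is comparable to $\nu^2y^2$, and

$$\nu\|\nabla\Phi_j\|\le C\sqrt U,\qquad\nu^2\|\nabla_z\Phi_j\|\le CU,\qquad\nu^2Ay\,\partial_y\Phi_j=(2+O(|y|))U.$$

Let $z_0$ be $0$ or $a_z$, and put

$$S=\big\langle\nu^2A\nabla_z\Phi_j+\mu(z-a_z)+\lambda z,\ z-z_0\big\rangle.$$

From (2.3) we obtain

$$\begin{aligned}
(yP_y)'&=P_y^2-yP_y-2U+O\big(|y|(U+\mu)+e^{-2s}\big)+o(\lambda),\\
\langle z-z_0,P_z\rangle'&=\|P_z\|^2-\langle z-z_0,P_z\rangle-S+O(e^{-2s})+o(\lambda).
\end{aligned} \tag{2.5}$$

We first prove (i) and (ii). Let $g=\max(b_+,h)$, so that $0\le g<b$. For $0\le\sigma\le\frac12$, define

$$\mathcal E=e^{-2gs}\big(\tfrac12\|P\|^2+U\big),$$

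$$\mathcal F=e^{-2gs}\Big(H+\rho yP_y+\sigma\langle z-z_0,P_z\rangle+\tfrac\sigma2(1+2g)\|z-z_0\|^2\Big).$$

Since $|yP_y|\le C\nu^{-1}(\|P\|^2+U)$, for large $s$ we have

$$\mathcal F\ge\tfrac14\mathcal E+\tfrac12e^{-2gs}\mu\|\xi-a\|^2. \tag{2.6}$$

Combine (2.4) and (2.5), and discard the nonpositive terms $(h-g)\mu\|\xi-a\|^2$, $-2g\Pi$ and $-\sigma g(1+2g)\|z-z_0\|^2$. This gives

$$\begin{aligned}
e^{2gs}\mathcal F'\le{}&-(g-b_+)(P_y^2+2U)-(1+g-\sigma)\|P_z\|^2-\sigma S+o(\lambda)\\
&+Ce^{2gs}\big(|y|+e^{-bs}+e^{-s}\big)(1+\mathcal E).
\end{aligned} \tag{2.7}$$

Because $\|z_0\|<R$, we have $\lambda\langle z,z-z_0\rangle\ge\kappa\lambda$ for large $s$. This absorbs the term $o(\lambda)$ whenever $\sigma>0$. We now choose the parameters.

- In (i), for a free curve, take $\sigma=0$ and put $\mathcal D=0$.
- In the other case of (i), take $\sigma=\frac12$ and $z_0=0$, and put $\mathcal D=\lambda e^{-2gs}$. Since $m\ge j+2$, the convex function $\Phi_{j+1}$ is minimal at $0$. Hence (2.1) gives $\langle\nabla_z\Phi_j,z\rangle\ge-C|y|^3$. Also, $\mu e^{-2gs}$ decays exponentially.
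- In (ii), take $z_0=a_z$. Choose $\sigma>0$ so small that $(g-b_+)U$ absorbs the gradient term in $\sigma S$. Put $\mathcal D=\mathcal E+\|z-a_z\|^2+\lambda e^{-2gs}$.

In each case,

$$\mathcal F'\le-\kappa\mathcal D+C(|y|+e^{-\kappa s})(1+\mathcal F).$$

Since $y\to0$, it follows that $1+\mathcal F\le e^{o(s)}$. Then $y^2\le Ce^{2(g-b)s}\mathcal E$ decays exponentially, so the coefficient of $1+\mathcal F$ is integrable. Hence $\mathcal F$ converges and $\mathcal D$ is integrable. This proves (i).

In (ii), choose times tending to infinity along which $\mathcal D\to0$. Along them $\mathcal F\to\mu_0a_y^2/2$, so this is the limit of $\mathcal F$. Now (2.6) and $y\to0$ give $z\to a_z$.

For (iv), repeat the proof of (ii) with $z=\xi$, $z_0=a$, $g=h$ and $\sigma=\frac12$, deleting $y$, $P_y$, $a_y$ and $U$. The error $e^{-bs}$ in (2.7) came from $yP_y$, and it disappears. We obtain $\mathcal F\to0$, and hence $\xi\to a$.

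Finally, in (iii) we have $0\le b<\rho<1$. The function

$$G=\tfrac12\|P\|^2+U+\rho\big(yP_y+\tfrac12y^2\big)$$

is comparable to $\|P\|^2+U$. By (2.3) and (2.5),

$$G'\le-(1-\rho)\|P\|^2-2(\rho-b)U+C|y|U+C(\mu+e^{-s})(1+G).$$

Thus $G'\le-2\kappa G+Ce^{-3\kappa s}$ on any interval $[s_1,s_2]$ on which $|y|$ is small enough, provided $s_1$ is large. On such an interval,

$$\sup\|P\|+\int_{s_1}^{s_2}\|\xi'\|\,ds\le C\big(G(s_1)^{1/2}+e^{-\kappa s_1}\big). \tag{2.8}$$

The constants depend on the curve only through the bounds in Definition 2.3. This proves (iii). ∎

## 3 Reduction of (1.2) to the valleys

In this section we define a class of systems containing (2.2), and show that it is closed under averaging.

A state of level $j$ is a point $(\xi,u,J,\theta)\in M_j\times F_j\times(0,\infty)^j\times\mathbb R^j$. The variables $J$ and $\theta$ record the amplitudes and phases of the oscillations already averaged. A *region* is a set

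$$\{\|\xi\|<R_1-1/L,\quad\|u\|<L,\quad1/L<J_i<L\text{ for all }i\},\qquad L\in\mathbb N.$$

For the states $(\zeta,z,V,J,\theta)$ introduced below, regions are defined in the same way, with $(z,V)$ in place of $(\xi,u)$ and with $|\zeta|<L$.

Let $w(s)$ be an exponential function. We write $[w]$ for a smooth function of the state and of $s$, defined on each region for large $s$, whose derivatives of every order $\ge0$ in all variables are $O(w)$ on each region. It does not depend on $\theta$ unless we say so.

Suppose that $w\to0$. By the contraction principle, a map $\mathrm{id}+[w]$ is a diffeomorphism on each region for large $s$, and its inverse has the same form. By the chain rule, composition with it preserves all these classes.

Put $\delta=\delta_j=e^{-(1+b_j)s/2}$. Then

$$\nu\delta=\nu_+,\qquad\nu\delta^2=e^{-s},\qquad\delta_{j+1}^2=\delta_j. \tag{3.1}$$

**Definition 3.1** A *system of level $j$ and accuracy $N\ge b_0+2$* is a differential equation whose right-hand side is the sum of three parts. The *main part* is

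$$\begin{aligned}
\xi'&=\nu u+[\nu\delta^4],\\
u'&=-(1+b)u-\nu A(J)\nabla\Phi_j(\xi)-\frac\mu\nu(\xi-a)+[\nu\delta^4],\\
J'&=[e^{-s}],\qquad\theta_i'=[e^{b_0s}].
\end{aligned} \tag{3.2}$$

Here $A$ is smooth and positive, and the term for $\theta_i'$ may depend on $\theta_{i+1},\dots,\theta_j$. The *remainder* is $[e^{-Ns}]$, and may depend on all of $\theta$. The *wall term* is $\lambda(s)B$, where $\lambda\ge0$ is a continuous input and the vector field $B$ satisfies, on each region,

$$\nu B_\xi=O(\delta^4),\qquad\nu B_u=-\xi+O(\delta^4),\qquad\nu B_J=O(\delta^2).$$

If a solution stays in a region, then $\xi$, $P=\nu u$ and $A(J)$ satisfy the first three relations of (2.3).

**Theorem 3.1** *Let $j<m$ and $b_+\ge\max(h,0)$. Consider a system of level $j$ and accuracy $N+1+b_0$, where $N\ge b_0+2$. Put*

$$\omega=\sqrt{A(J)}\,\Phi_{j+1}(z),\qquad y=\delta Y,\qquad u=\delta(We_{j+1}+V),\qquad\zeta=\frac{W+i\omega Y}{\sqrt{2\omega}},$$

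*with $V\in F_{j+1}$. There is a change of variables*

$$(\zeta,z,V,J)\mapsto\big(\zeta+[\delta],\ z+[\delta^2],\ V+[\delta],\ J+[\delta^2]\big) \tag{3.3}$$

*after which the main part is*

$$\begin{aligned}
\zeta'&=i\nu\omega\zeta+[e^{-s}],\\
z'&=\nu_+V+[\nu_+\delta^2],\\
V'&=-(1+b_+)V-\nu_+|\zeta|^2\sqrt{A}\,\nabla\Phi_{j+1}(z)-\frac{\mu}{\nu_+}(z-a_z)+[\nu_+\delta^2],\\
J'&=[e^{-s}].
\end{aligned} \tag{3.4}$$

*These equations commute with the rotations $\zeta\mapsto e^{i\phi}\zeta$. The equations for $\theta$ keep their form, the remainder is $[e^{-Ns}]$, and*

$$\nu_+B_\zeta=O(\delta|\zeta|+\delta^2),\qquad\nu_+B_V=-z+O(\delta^2),\qquad\nu_+(B_z,B_J)=O(\delta^2). \tag{3.5}$$

*In particular, the substitution $\zeta=\sqrt{J_{j+1}}\,e^{i\theta_{j+1}}$ gives a system of level $j+1$ and accuracy $N$, with position $z$, velocity $V$ and coefficient $J_{j+1}\sqrt A$.*

**Proof** In Steps 1–4 we work with the main part only.

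*Step 1: rescaling.* Put $\gamma=\rho/\nu_+$ and $\varepsilon_+=\mu/\nu_+^2$. By assumption both are $[1]$, and $1/\nu\le\delta$ for $s\ge0$. Let $\nabla\omega$ denote the gradient in $z$. From (2.1) and (3.2),

$$\begin{aligned}
\nu^{-1}Y'&=W+\delta\gamma Y+[\delta^3],\\
\nu^{-1}W'&=-\omega^2Y-\delta\big(\gamma W+3A\varphi Y^2-\varepsilon_+a_y\big)+[\delta^2],\\
\nu^{-1}V'&=-\delta\big(\gamma V+Y^2\omega\nabla\omega+\varepsilon_+(z-a_z)\big)-\delta^2AY^3\nabla\varphi+[\delta^3],\\
\nu^{-1}z'&=\delta V+[\delta^4],\qquad\nu^{-1}J'=[\delta^2].
\end{aligned}$$

Since $\partial\zeta/\partial\omega=-\bar\zeta/(2\omega)$, we get $\nu^{-1}\zeta'=i\omega\zeta+\delta f_1+[\delta^2]$, where

$$f_1=-\Big(\gamma+\frac{\langle\nabla\omega,V\rangle}{2\omega}\Big)\bar\zeta-\frac{3A\varphi Y^2-\varepsilon_+a_y}{\sqrt{2\omega}}. \tag{3.6}$$

*Step 2: means.* For a function $f$ of the state, put $Tf=\partial_\phi f(e^{i\phi}\zeta)|_{\phi=0}$, the other variables being fixed. Define

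$$\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(e^{i\phi}\zeta)\,d\phi,\qquad f^\sharp=\frac1{2\pi}\int_0^{2\pi}(\phi-\pi)f(e^{i\phi}\zeta)\,d\phi.$$

Then $\langle f^\sharp\rangle=0$, and integration by parts gives $Tf^\sharp=f-\langle f\rangle$.

For a term of the $\zeta$-equation we insert the factor $e^{-i\phi}$ in both integrals. Then $\langle f^\sharp\rangle=0$ and $(T-i)f^\sharp=f-\langle f\rangle$. A vector field commutes with the rotations exactly when each component equals its mean. All these operations preserve the classes $[w]$.

*Step 3: the first order.* The function $f_1$ is a combination of $\bar\zeta$, $1$, $\zeta^2$, $|\zeta|^2$ and $\bar\zeta^2$. As a term of the $\zeta$-equation, it has mean zero. Put

$$\zeta_1=\zeta-\frac\delta\omega f_1^\sharp,\qquad V_1=V-\delta YW\frac{\nabla\omega}{2\omega}.$$

Then

$$\nu^{-1}\zeta_1'=i\omega\zeta_1+[\delta^2],\qquad\nu^{-1}z'=\delta V_1+\delta^2YW\frac{\nabla\omega}{2\omega}+[\delta^4].$$

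To compute $V_1'$, we use

$$\nu^{-1}(YW)'=W^2-\omega^2Y^2-\delta Y(3A\varphi Y^2-\varepsilon_+a_y)+[\delta^2],$$

$$\omega Y^2+\frac{W^2-\omega^2Y^2}{2\omega}=|\zeta|^2=|\zeta_1|^2+\frac{2\delta}{\omega}\operatorname{Re}(\bar\zeta f_1^\sharp)+[\delta^2].$$

We obtain

$$\nu^{-1}V_1'=-\delta\big(\gamma V_1+|\zeta_1|^2\nabla\omega+\varepsilon_+(z-a_z)\big)+\delta^2f_2+[\delta^3].$$

Here $f_2$ is a combination of $Y$, $Y^3$, $YW$ and $\operatorname{Re}(\bar\zeta f_1^\sharp)$, with coefficients independent of $\zeta$. Each of these four functions has mean zero; for the last one this follows from $\langle f_1^\sharp\rangle=0$. Writing the terms of order $\delta^2$ in the new variables costs only $[\delta^3]$. Thus *the terms of order $\delta^2$ in the equations for $z$ and $V_1$ have mean zero*.

*Step 4: higher orders.* Drop the subscript $1$ and put $Z=(z,V,J)$. Suppose that, for some $n\ge2$,

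$$\nu^{-1}\zeta'=i\omega\zeta+f_\zeta,\qquad\nu^{-1}Z'=f_Z,\qquad f=[\delta],\qquad f-\langle f\rangle=[\delta^n].$$

Step 3 gives this for $n=2$. Replace $Z$ by $Z-f_Z^\sharp/\omega$. The correction is $[\delta^n]$, and its derivative along $f$ is $[\delta^{n+1}]$. Its explicit $s$-derivative, divided by $\nu$, is also $[\delta^{n+1}]$. The new $Z$-component is therefore $\langle f_Z\rangle+[\delta^{n+1}]$. Expressing $\omega$ in the new variables adds $[\delta^n]$ to $f_\zeta$.

With this new $f_\zeta$, replace $\zeta$ by $\zeta-f_\zeta^\sharp/\omega$. The $\zeta$-component becomes $i\omega\zeta+\langle f_\zeta\rangle+[\delta^{n+1}]$, and the $Z$-component changes by $[\delta^{n+1}]$. The hypothesis now holds with $n+1$.

By Step 3, the step $n=2$ leaves no term of order $\delta^2$ in the equations for $z$ and $V$. Later steps change these two equations only by $[\delta^3]$. Throughout, $f_\zeta$ and $f_J$ remain $[\delta^2]$. We stop when $\nu\delta^n\le e^{-Ns}$, and move $\nu(f-\langle f\rangle)$ to the remainder. By (3.1), this gives (3.3) and (3.4).

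*Step 5: the other parts.* The changes of variables do not involve $\theta$, so the equations for $\theta$ keep their form. The old remainder is multiplied by at most $\delta^{-1}\le e^{(1+b_0)s}$.

After Step 1 the wall field satisfies

$$\nu_+B_\zeta=O(\delta|\zeta|+\delta^3),\qquad\nu_+B_V=-z+O(\delta^4),\qquad\nu_+(B_z,B_J)=O(\delta^3).$$

Apply the differential of (3.3). All components of $\nu_+B$ other than $\nu_+B_V$ are $O(\delta)$, so they produce corrections $O(\delta^2)$. The corrections of order $\delta$ in Step 3 depend on $V$ only through the coefficient of $\bar\zeta$ in (3.6). Hence $\nu_+B_V$ produces $O(\delta|\zeta|+\delta^2)$ in the $\zeta$-component and $O(\delta^2)$ in the others. This proves (3.5).

In polar coordinates, (3.4) does not depend on $\theta_{j+1}$. The last assertion now follows from (3.1). ∎

The reduction can be continued only if $|\zeta|$ stays away from zero. We next show that the opposite behavior is exceptional.

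**Theorem 3.2** *In the setting of Theorem 3.1, let $N\ge(j+2)b_0+2$. Consider solutions of the full transformed system that stay in a fixed region.*

- *(i) If $\lambda/\nu_+^2$ is integrable, then $|\zeta|$ converges. If its limit is zero, then $\zeta=O(\delta)$.*
- *(ii) Let $\lambda=0$ and let $s_1$ be large. Consider the solutions that stay in the region for $s\ge s_1$ and satisfy $\zeta\to0$. Their states at time $s_1$ lie on a Lipschitz graph $\zeta=\mathcal L(z,V,J,\theta)$.*

**Proof** (i) Put $\ell_+=\lambda/\nu_+^2$. The term $[e^{-s}]$ in the $\zeta$-equation commutes with rotations, so it vanishes at $\zeta=0$. Together with (3.5), this gives, almost everywhere,

$$\big||\zeta|'\big|\le Ce^{-s}(1+\ell_+)|\zeta|+Ce^{-s}\delta\,\ell_++Ce^{-Ns}.$$

The right-hand side is integrable, so $|\zeta|$ converges. If the limit is zero, Gronwall's lemma applied backward from infinity gives

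$$|\zeta(s)|\le C\int_s^\infty\big(e^{-\tau}\delta(\tau)\ell_+(\tau)+e^{-N\tau}\big)\,d\tau\le C\delta(s).$$

When $\lambda=0$, it gives $|\zeta|\le Ce^{-Ns}$, with $C$ depending only on the region.

(ii) Take two such solutions, and denote differences by $\Delta$. The constants below do not depend on the solutions or on $s_1\ge0$. Put $P=\nu_+V$ and

$$D^2=(1+\mu)\|\Delta z\|^2+\|\Delta P\|^2+|\Delta J|^2.$$

Since $\nu_+\ge1$, the quantity $D$ dominates the differences of $z$, $V$ and $J$. Put

$$K=(j+1)b_0+1,\qquad\Lambda=\sup_{s\ge s_1}e^{-Ks}\big(D+|\Delta\theta|\big).$$

This supremum is finite, because $D$ and $\theta'$ are $O(e^{b_0s})$.

Regions are convex, the main part of the $\zeta$-equation vanishes at $\zeta=0$, and $|\zeta|\le Ce^{-Ns}$. Therefore

$$\big||\Delta\zeta|'\big|\le Ce^{-s}|\Delta\zeta|+Ce^{(b_0-N)s}\big(D+|\Delta\theta|\big).$$

Since $\Delta\zeta\to0$ and $N\ge K+b_0+1$, backward integration gives

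$$|\Delta\zeta(s)|\le C\Lambda e^{-s}. \tag{3.7}$$

The linear part of the equations for $(z,P)$ is $z'=P$, $P'=-P-\mu(z-a_z)$. The terms $\mu\langle\Delta z,\Delta P\rangle$ therefore cancel in $(D^2)'$. Using $\sqrt{1+\mu}\le C\nu_+$, $\nu_+^2\delta^2=e^{-2s}$ and $\nu_+^2\le e^{b_0s}$, we find

$$D'\le(b_0+1+Ce^{-s})D+C|\Delta\zeta|+Ce^{(b_0-N)s}|\Delta\theta|.$$

The last two terms are at most $C\Lambda e^{-s}$. Put $\Lambda_1=D(s_1)+|\Delta\theta(s_1)|+\Lambda e^{-s_1}$. Then $D\le C\Lambda_1e^{(b_0+1)s}$.

For the phases we have

$$|\Delta\theta_i'|\le Ce^{b_0s}\Big(D+|\Delta\zeta|+\sum_{l>i}|\Delta\theta_l|\Big)+C\Lambda e^{-s}.$$

Integrating successively for $i=j,\dots,1$ gives $|\Delta\theta|\le C\Lambda_1e^{Ks}$. Hence $\Lambda\le C\Lambda_1$. For large $s_1$ we can absorb the term $C\Lambda e^{-s_1}$, and (3.7) yields

$$|\Delta\zeta(s_1)|\le C\big(D(s_1)+|\Delta\theta(s_1)|\big).$$

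So, on the set of these states, $\zeta$ is a Lipschitz function of the other variables. Its real and imaginary parts extend to Lipschitz functions on the whole space. ∎

## 4 Convergence analysis of the trajectory of (1.2)

We first show that a generic trajectory descends through the tower. We then identify its limit in two cases, according to whether $\int^\infty t\beta\varepsilon\,dt$ diverges or converges.

For a trajectory in $M_0$, define

$$\lambda=\nu_0^2A_0\frac{\psi'(\|X\|)}{\|X\|},\qquad\Pi=\nu_0^2A_0\psi(\|X\|), \tag{4.1}$$

with $\lambda=0$ at $X=0$. In the variables $\xi=X$ and $u=X'/\nu_0$, equation (2.2) is then a system of level $0$, of any accuracy.

Let $0\le k\le m$ and $b_k\ge\max(h,0)$. Apply Theorem 3.1 $k$ times. We fix the accuracies once and for all, so large that Theorem 3.2 applies at every step.

We say that a trajectory *reaches level $j$* if, for large $s$, it corresponds to a solution of the system of level $j$ with the following properties. The solution stays in one region, $(\xi,\nu_ju,A,\Pi,\lambda)$ is a curve of level $j$, and

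$$X-\xi\to0,\qquad\langle X,X'\rangle-\nu_j\langle\xi,u\rangle\to0. \tag{4.2}$$

For $j\ge1$ we also require that $\lambda/\nu_j^2$ be integrable. The trajectory *stops at level $j<k$* if it reaches level $j$ and the solution transformed by Theorem 3.1 stays in a region, with $\zeta\to0$.

**Lemma 4.1** *Assume one of the following.*

- *(I) The trajectory is interior.*
- *(W) The tower has a wall, $m\ge k+1$ and $h<b_k$.*

*Then the trajectory either reaches level $k$ or stops at some level $j<k$. If it reaches level $k$ and $h<b_k$, then $\Phi_k(\xi)\to\inf\Phi_k$. If it stops at level $j$ and $h\ge0$, then $x(t)\to p_{j+1}$. The initial data of the interior trajectories that stop form a thin set.*

**Proof** *Level $0$.* The energy

$$\frac{\|X'\|^2}{2\nu_0^2}+A_0\big(\Phi(X)-\min\Phi\big)+\frac{\mu}{2\nu_0^2}\|X+o\|^2$$

is nonincreasing, so $u$ and $\Phi(X)$ are bounded. In case (I) the trajectory is a free curve of level $0$, and Lemma 2.2 gives $\Phi_0(X)\to\min\Phi_0$.

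In case (W), let $R<R_2<R_1$. Convexity along rays gives

$$\Phi(X)-\min\Phi\ge\psi(R_2)\|X\|/R_2\qquad\text{when }\|X\|\ge R_2.$$

So $X$ is bounded. The proof of Lemma 2.2 then applies to (2.2) itself, with $\Phi$ in place of $\Phi_j$ and without wall terms. It gives $\Phi(X)\to\min\Phi$. Since $R_2$ was arbitrary, $\limsup\|X\|\le R$, and then $\Phi_0(X)\to\min\Phi_0$.

By the convexity of $\psi$,

$$\Pi\le\lambda\|X\|\,(\|X\|-R)_+=o(\lambda),\qquad\Pi'=2b_0\Pi+\lambda\langle X,X'\rangle. \tag{4.3}$$

Thus the trajectory reaches level $0$ in case (W) too.

*The induction step.* Suppose that the trajectory reaches level $j<k$. Then $h<b_j$, so $\Phi_j(\xi)\to\min\Phi_j$; for $j\ge1$ this is Lemma 2.2. By (2.1), $y\to0$.

Lemma 2.3(i) now gives $|y|+\|u\|=O(\delta)$ and the integrability of $\lambda/\nu_+^2$. Hence the variables of Theorem 3.1 stay in a region. By (3.1) and (3.3), the transformed variables satisfy

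$$\xi=ye_{j+1}+z+O(\delta^2),\qquad\nu\langle\xi,u\rangle=\nu_+\langle z,V\rangle+O(e^{-s}). \tag{4.4}$$

So (4.2) passes to $(z,V)$. By (4.3), the conditions on $\Pi$ and $\lambda$ in Definition 2.3 pass to $(z,\nu_+V)$ as well.

By Theorem 3.2(i), $|\zeta|$ converges. If the limit is positive, the trajectory reaches level $j+1$. Otherwise it stops, and $\zeta=O(\delta)$. The gradient term in (3.4) is then $O(\nu_+\delta^2)$, which is the size of the error. If $h\ge0$, Lemma 2.3(iv) at level $j+1$ gives $z\to p_{j+1}-o$.

The assertion about $\Phi_k$ was proved above for $k=0$. For $k\ge1$ it follows from Lemma 2.2.

*The exceptional set.* Suppose that an interior trajectory stops at level $j$. At a large integer time $s_1$, its state lies on one of the graphs of Theorem 3.2(ii). There are countably many choices of $j$, of the region and of $s_1$.

Each graph is the image of the subspace $\{\zeta=0\}$ under a bi-Lipschitz shear. The map back to the original state at time $s_1$ is a local diffeomorphism, and the flow back to $t_0$ is bi-Lipschitz. By separability, these initial data form a thin set. ∎

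**Theorem 4.1** *Assume $H_1$, and let $\Phi$ have a tower of height at least $k\ge1$. Suppose that $q_k<q$ and $q_k\le r+2$. Outside a thin set of initial data, every interior trajectory satisfies*

$$0<\limsup_{t\to\infty}\,t^{(2\alpha+r)/2^{j+1}}\,|\langle x(t)-o,e_j\rangle|<\infty\qquad(1\le j\le k), \tag{4.5}$$

*and $\Phi_k(\pi_kx(t))\to\inf_{M_k}\Phi_k$. Thus it minimizes $\Phi,\Phi_1,\dots,\Phi_k$ in lexicographic order.*

**Proof** The assumptions say that $b_k\ge0$ and $b_k>h$. By Lemma 4.1, outside a thin set the trajectory reaches level $k$, and $\Phi_k(\xi)\to\inf\Phi_k$. Together with (4.2), this gives the second assertion.

Let $y$ and $\zeta$ be the variables of the reduction from level $j-1$ to level $j$. By (4.4),

$$\langle X,e_j\rangle=y+O\Big(\sum_{i\le j-2}\delta_i^2\Big)=\delta_{j-1}\Big(\sqrt{2/\omega}\,\operatorname{Im}\zeta+o(1)\Big).$$

Here $|\zeta|$ has a positive limit, and $\arg\zeta\to\infty$ by (3.4). Since $\delta_{j-1}=t^{-(2\alpha+r)/2^{j+1}}$, we obtain (4.5). ∎

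### 4.1 Case $\int_{t_0}^{+\infty}t\beta(t)\varepsilon(t)\,dt=+\infty$

This is the case $q\le r+2$. Since $q_j\to2\alpha+r>r+2$, only finitely many $q_j$ lie below $q$.

**Theorem 4.2** *Assume $H_1$, $q\le r+2$ and $q_k<q<q_{k+1}$ for some $k\ge0$. Let $\Phi$ have a tower of height at least $k+1$.*

- *(i) If the tower has a wall, then every trajectory converges strongly to one of the points $p_1,\dots,p_{k+1}$. Outside a thin set of initial data,*
$$\lim_{t\to\infty}\|x(t)-p_{k+1}\|=0.$$
- *(ii) Without a wall, the same conclusions hold for the interior trajectories. Their initial data contain a nonempty open set.*

**Proof** We have $h\ge0$ and $b_{k+1}<h<b_k$, so Lemma 4.1 applies in both cases. A trajectory that stops at level $j$ converges to $p_{j+1}$. For a trajectory that reaches level $k$, we have $y\to0$, and Lemma 2.3(ii) gives $x(t)\to p_{k+1}$.

All these limits lie in $B(o,R)$. In particular, in case (i) every trajectory is interior. The data of the trajectories that stop therefore form a thin set.

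It remains to find the open set in (ii). The function $\Phi+(\|\cdot-o\|-R)_+^2$ satisfies $H_1$ and has a tower with a wall. For this function, (i) shows that $\mathcal H\times\mathcal H$ is the union of the closed sets

$$\{(u_0,v_0):\ \|x(t)-o\|\le R-1/n\text{ for all }t\ge t_0+n\},\qquad n\in\mathbb N.$$

By Baire's theorem, one of them has nonempty interior. After time $t_0+n$, the corresponding trajectories also solve (1.2) for $\Phi$. Following their states back to $t_0$ with the flow of $\Phi$ gives the required open set. ∎

**Remark 4.1** Suppose that $q=q_k\le r+2$ with $1\le k\le m$, so that $h=b_k$. By Lemma 4.1, interior trajectories outside a thin set reach level $k$. The function $f$ of Lemma 2.2 is now strongly convex, so $\xi$ satisfies the Cauchy criterion. Hence $x(t)$ converges to the minimizer over $M_k$ of $A_\infty\Phi_k+\frac{\mu_0}{2}\|\cdot\|^2$, where $A_\infty>0$ may depend on the trajectory.

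### 4.2 Case $\int_{t_0}^{+\infty}t\beta(t)\varepsilon(t)\,dt<+\infty$

Here the Tikhonov term selects nothing, and the cascade ends by itself.

**Theorem 4.3** *Assume $H_1$, $q>r+2$ and $q_k\le r+2<q_{k+1}$ for some $k\ge0$. Let $\Phi$ have a tower of height at least $k+1$.*

- *(i) Outside a thin set of initial data, every interior trajectory converges strongly to a point of $M_{k+1}$.*
- *(ii) Let $\mathcal V$ be a nonempty relatively open subset of $M_{k+1}\cap B(o,R)$. There is a nonempty open set of initial data whose trajectories converge to points of $\mathcal V$.*

**Proof** We have $h<0\le b_k$ and $b_{k+1}<0$. Part (i) follows from Lemma 4.1 and Lemma 2.3(iii).

For (ii), fix $z_*\in\mathcal V$. In the variables $(\xi,u,J)$ of level $k$, fix a small ball around $(z_*,0,(1,\dots,1))$, contained in a region. Solve the system of level $k$ with $\lambda=0$, starting at a large time $s_1$ from a state close to the center of this ball.

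While the solution stays in the ball, $|J-J(s_1)|\le Ce^{-s_1}$, and (2.8) holds with uniform constants. At the center we have $G(s_1)=0$. Choose first $s_1$ large and then the starting neighborhood small. The solution then never leaves the concentric ball of half the radius, and $\xi$ converges to a point of $\mathcal V$.

Undo the changes of variables. For large $s_1$, the position $X$ stays uniformly close to $\xi$, and hence in the ball of radius $R$. It therefore solves (2.2), and it has the same limit as $\xi$. The map from states of level $k$ at time $s_1$ to initial data is open, which proves (ii). ∎

**Remark 4.2** The positivity of $c$ is used only when $h\ge0$. Hence Theorems 4.1 and 4.3 also hold for $c=0$, with any $q>r+2$. For equation (1.1), the $k$-th step of the cascade thus takes place exactly when $\alpha\le2^k/(2^k-1)$.

## 5 An example with infinitely many thresholds

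We now extend (1.3) to a convex function on $\mathcal H=\ell^2$. Fix $o\in\ell^2$ with $\|o\|<1/40$ and $o_i\ne0$ for every $i$. Write $y=x-o$.

Choose $\chi\in C^\infty(\mathbb R)$ such that $\chi(\tau)=\tau$ for $|\tau|\le1/20$, $|\chi|\le1/10$, $|\chi'|\le1$, and $\chi'$ has compact support. Put $\vartheta=\chi^2$ and $C_0=2+2\sup|\vartheta''|$.

Choose a convex $C^\infty$ function $\psi$ that is zero on $[0,1/40]$, positive beyond $1/40$, and has bounded second derivative. We also require $\psi''(\tau)\ge C_0$ and $\psi'(\tau)\ge C_0\tau$ for $\tau\ge1/20$. Define

$$\Phi(x)=\sum_{n=1}^\infty\prod_{i=1}^n\vartheta(y_i)+\psi(\|y\|). \tag{5.1}$$

**Theorem 5.1** *The function (5.1) is convex and $C^\infty$, and its gradient is Lipschitz continuous. Its minimizer of least norm is $(o_1,0,0,\dots)$. Assume $H_1$, $q\le r+2$ and $q_k<q<q_{k+1}$. Then every trajectory of (1.2) converges strongly, and outside a thin set of initial data,*

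$$x(t)\to(o_1,\dots,o_{k+1},0,0,\dots).$$

**Proof** *Smoothness.* The $l$-th derivative of the $n$-th product is bounded by $C_l\,n^l100^{-n}$. So the series converges uniformly together with all its derivatives. Where $y\ne0$, the Hessian of $\psi(\|y\|)$ has the eigenvalues $\psi''(\|y\|)$ and $\psi'(\|y\|)/\|y\|$. These are nonnegative and bounded, and they are at least $C_0$ when $\|y\|\ge1/20$.

*Convexity.* Truncate the series after $n$ terms. The truncated sum is $G_1$, where

$$G_{n+1}=0,\qquad G_j=\vartheta(y_j)(1+G_{j+1}).$$

We have $\vartheta\le1/100$, $\vartheta'^2\le4\vartheta$ and $0\le G_j\le1/99$. Let dots denote derivatives in a fixed direction $d\in\ell^2$, and put

$$\Sigma_j=C_0\sum_{i\ge j,\ |y_i|>1/20}d_i^2.$$

We claim that $\ddot G_j\ge4\dot G_j^2-\Sigma_j$. This is clear for $j=n+1$. If it holds for $j+1$, then

$$\begin{aligned}
\ddot G_j&=\vartheta''(1+G_{j+1})d_j^2+2\vartheta'd_j\dot G_{j+1}+\vartheta\ddot G_{j+1}\\
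&\ge2d_j^2-4\sqrt\vartheta\,|d_j\dot G_{j+1}|+4\vartheta\dot G_{j+1}^2-\Sigma_j\\
&\ge\tfrac23d_j^2+\vartheta\dot G_{j+1}^2-\Sigma_j.
\end{aligned}$$

On the other hand,

$$4\dot G_j^2\le32\vartheta(1+G_{j+1})^2d_j^2+8\vartheta^2\dot G_{j+1}^2\le\tfrac23d_j^2+\vartheta\dot G_{j+1}^2.$$

This proves the claim. Letting $n\to\infty$, we see that the series has nonnegative Hessian for $\|y\|\le1/20$, and Hessian at least $-C_0$ everywhere. Hence $\Phi$ is convex.

*The tower.* Take $R=1/40$, $R_1=1/20$ and the standard basis. Let $G_j=\sum_{n\ge j}y_j^2\cdots y_n^2$ now denote the full series. On $M_0$ we have $\Phi_0=G_1$ and $G_j=y_j^2(1+G_{j+1})$. Induction gives

$$\Phi_j=2^{1/2^j}(1+G_{j+1})^{1/2}\qquad(j\ge1).$$

This function is at least $1$, and it is minimal where $y_{j+1}=0$. Thus $\Phi$ has towers of every height, with a wall, and $p_j=(o_1,\dots,o_j,0,\dots)$. Theorem 4.2(i) completes the proof. ∎

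### 5.1 Varying the damping

Take $\beta=1$ and $\varepsilon(t)=c/t^2$. Then $q_k<2$ if and only if $\alpha<2^k/(2^k-1)$. For the function (5.1), Theorem 5.1 gives the following limits.

| Damping | Limit outside a thin set of initial data |
|---|---|
| $\alpha>2$ | $(o_1,0,0,\dots)=p$ |
| $4/3<\alpha<2$ | $(o_1,o_2,0,\dots)$ |
| $8/7<\alpha<4/3$ | $(o_1,o_2,o_3,0,\dots)$ |
| $\frac{2^{k+1}}{2^{k+1}-1}<\alpha<\frac{2^k}{2^k-1}$ | $(o_1,\dots,o_{k+1},0,\dots)$ |

### 5.2 Varying the time scaling

Fix any $\alpha>1$, and take $\beta(t)=t^r$ and $\varepsilon(t)=c/(t^2\beta(t))$. Then $q_k<q$ if and only if

$$r>r_k:=2^{k+1}(\alpha-1)-2\alpha.$$

For $r_k<r<r_{k+1}$, the generic limit is $(o_1,\dots,o_{k+1},0,\dots)$. For example, when $\alpha=4$ it changes at $r=4,16,40,88,\dots$ So no fixed value of the damping prevents the cascade when the time scaling is increased.

## 6 Conclusion, perspective

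For convex functions with a tower of valleys, the time scaling in (1.2) determines which problem is solved. The system generates convex objectives $\Phi_1,\Phi_2,\dots$ with weights $t^{-q_j}$. Generic interior trajectories minimize in turn those with $q_j\le r+2$ that outweigh the Tikhonov term. A single smooth convex function can display infinitely many of the resulting transitions.

The tower structure is a special one, and several questions remain open.

- (i) In valleys of higher codimension several frequencies interact, and resonances may obstruct the averaging of Section 3.
- (ii) When $q>r+2$ or $q=q_k$, our results concern interior trajectories only, even in the presence of a wall.
- (iii) If $\beta$ grows faster than every power of $t$, all levels of (5.1) may act at once. Studying this case would require estimates that are uniform in the level.
- (iv) We do not know which discretizations of (1.2) preserve the cascade.
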